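\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Regret Proof for Hierarchical Adaptive Contextual Bandits under a Resource Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recommender with a fixed number of impressions must learn which users to serve and what to show them. The HATCH algorithm of Yang, Li, Qin and Ye does this with a linear program over user classes and a linear bandit inside each class. Their main theorem bounds the regret by $O(\beta\sqrt{B\log B})$ plus smaller terms, where $B$ is the budget and $\beta$ is a confidence radius. In this paper, we give a short, self-contained proof. The allocation is handled by one duality inequality, one variance computation and one count, and the boundary and non-boundary cases are treated together. The original pseudocode and the original appendix describe different versions of HATCH, and the proof covers both. The statement needs a correction. For a fixed confidence parameter $\delta$, the bound holds outside an event of probability $O(\delta)$ and is false in unconditional expectation. We prove the unconditional bound for a suitable tuning, and we give examples that rule out other readings of the theorem.
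\end{abstract}

\keywords{contextual bandits, budget constraint, resource allocation, regret analysis}

\maketitle

\section{Introduction}
In a multi-armed bandit problem, a learner repeatedly picks an arm and sees only that arm's reward. News recommendation is a standard application, with user features acting as a context \cite{li}. When each recommendation uses one of $B$ impressions and there are $T>B$ visits, the learner must also decide which visits to skip.

Wu et al.\ \cite{wu} studied this problem for finitely many contexts and re-solved a linear program in every round. Yang et al.\ \cite{yang} extended the method to feature vectors by grouping users into $J$ classes, and called the result HATCH. Their regret proof sorts the rounds into three ranking events and bounds how often each wrong ranking occurs. This needs exponential tail bounds for the remaining budget and a lower bound on the rate at which a misranked class is sampled. Separate arguments are given according to whether $B/T$ is a breakpoint of the linear program. The main estimates are imported from \cite[Lemmas 5 and 6]{wu} and \cite[Theorem 3]{aps}.

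In this paper, we avoid counting wrong rankings. In each round we price the budget at the value of \emph{the best class that is not fully served}. At this price, a wrong ranking costs something only when a worse class is actually served. Every such round gives a new sample of the worse class, so these rounds are easy to count. Our contributions are as follows:
\begin{itemize}
\item We prove both cases of \cite[Theorem 1]{yang} by one argument, with explicit constants. The only outside tools are Hoeffding's lemma and Ville's inequality.
\item We account for the bias that exploration among arms puts into the class estimates. The original proof treats these estimates as averages of Bernoulli trials.
\item We show that the theorem is false if the failure event of the confidence sets is ignored, if skipped rounds give no feedback and the class bonus is constant, or if the benchmark may select users within a class.
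\end{itemize}
Section 2 reviews earlier work and Section 3 describes HATCH. Section 4 states the theorem and organizes its proof in three steps. Section 5 gives the counterexamples, Section 6 completes the proofs, and Section 7 concludes.

\section{Related Work \& Preliminaries}
\subsection{Multi-armed Bandits}
Auer et al.\ \cite{auer} bound the plays of a bad arm by noting that each play shrinks its confidence interval. Kveton et al.\ \cite{kveton} extend this to matroids by charging each loss to a chosen item that displaced a better one. Our Step 3 is a count of this kind. When an arm is itself a learning algorithm, its average reward is biased by its own regret, and \cite{arora,cutkosky} widen the confidence interval accordingly. We bound the bias of the class estimates in the same way. The failure of greedy and under-optimistic rules is well known \cite{bani}, and Examples 1 and 2 are instances of it.

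\subsection{Contextual Bandits}
The lower level of HATCH is LinUCB \cite{li} with the radius of Abbasi-Yadkori et al.\ \cite{aps}. Lemma 1 and the determinant argument in Step 2 are theirs, and rest on the method of mixtures \cite{pena}. We reprove both, so that no regret bound is taken on trust. We use two textbook facts:
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $X$ has mean zero and lies in an interval of length $2$, then $\EE e^{sX}\le e^{s^2/2}$ for all real $s$.
\item \emph{Ville's inequality.} A nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
\end{itemize}

\subsection{Bandits with a budget}
Bandits with knapsacks were introduced in \cite{bwk}, and \cite{ad} treats linear contexts. The work closest to ours is \cite{wu,yang}. The martingale property of the remaining budget per round is standard in the analysis of re-solving \cite{jk}, and its variance is computed in \cite{wu}. Chen et al.\ \cite{chen} also decompose the regret by duality. Logarithmic or polylogarithmic bounds are known for other policies on finitely many types \cite{vera,xu,ben}, the last two under non-degeneracy conditions. These results do not cover HATCH, whose class index need not be an upper confidence bound. We know of no proof for HATCH besides the one in \cite{yang}. What we add is the choice of price in Step 1, which reduces the allocation analysis to a classical count.

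\section{Method}
This section restates the model and the algorithm of \cite{yang}. The horizon is $T$, and the budget is an integer $B=\rho T$ with $\rho\in(0,1)$ fixed. In round $t$ the agent sees a context $x_t$, whose class is $j_t=j(x_t)\in\{1,\dots,J\}$. It selects an arm $a_t\in\{1,\dots,K\}$, and either serves it ($Z_t=1$) or skips the round ($Z_t=0$). It earns $Z_tr_t$ and must keep $\sum_tZ_t\le B$.

\textbf{Assumption 1} The contexts are i.i.d.\ in the unit ball of $\mathbb{R}^d$, and the class probabilities $\phi_j>0$ are known. Rewards satisfy
\[
r_t=x_t^\top\theta^*_{j_t,a_t}+\epsilon_t,\qquad \|\theta^*_{j,a}\|\le1 .
\]
Given the past and $(x_t,a_t,Z_t)$, the noise obeys $\EE e^{s\epsilon_t}\le e^{s^2/2}$ for all real $s$.

Define the best reward of a context and the value of a class by
\[
f(x)=\max_a x^\top\theta^*_{j(x),a},\qquad u_j=\EE[f(x_t)\mid j_t=j].
\]
Both lie in $[-1,1]$. As in \cite{yang}, we assume $u_1>\dots>u_J$. Let $\Delta$ be the smallest gap, with $\Delta=1$ if $J=1$. Yang et al.\ write the optimal class value as $u_j+\eta^*$ and treat $\eta^*$ as a constant. Such a shift changes neither the order nor the gaps.

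\subsection{Resource allocation level}
\subsubsection{The allocation rule and the benchmark.}
The Dynamic Resource Allocation (DRA) rule takes an ordering of the classes and a level $y\in[0,1]$. It gives $p_j=1$ to an initial segment of the classes, a fraction to the next one, and $0$ to the rest, so that $\sum_j\phi_jp_j=y$. Let $v(y)=\sum_j\phi_jp_ju_j$ be its value for the true ordering. The function $v$ is piecewise linear with breakpoints $q_j=\phi_1+\dots+\phi_j$. We define
\[
\Reg=Tv(\rho)-\sum_{t=1}^TZ_tr_t,\qquad R(T,B)=\EE\,\Reg .
\]
Here $v(\rho)$ is the mean of the per-round benchmark $v_t(\rho)$ used in \cite[Section 4]{yang}. If all $u_j\ge0$, then $Tv(\rho)$ bounds the expected reward of any policy that decides whether to serve from the class and the past. Indeed, such a policy earns at most $\sum_jm_ju_j$, where its expected service counts satisfy $m_j\le T\phi_j$ and $\sum_jm_j\le B$.

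\subsubsection{Estimates of the class values.}
Call a round \emph{recorded} if its reward is used to update the estimates. Let $D_{t,j}$ be the set of recorded rounds of class $j$ before round $t$, and let $N_{t,j}=|D_{t,j}|$. HATCH runs ridge regression on the class center $\widetilde x_j$, where $0<\|\widetilde x_j\|\le1$. Put $\kappa_j=\|\widetilde x_j\|^{-2}\ge1$. Since $\widetilde x_j$ is an eigenvector of the matrix $I+N_{t,j}\widetilde x_j\widetilde x_j^\top$, the estimate and its width are
\[
\hat u_{t,j}=\frac{\sum_{s\in D_{t,j}}r_s}{N_{t,j}+\kappa_j},\qquad
\widetilde s_{t,j}=\frac1{\sqrt{N_{t,j}+\kappa_j}},
\]
except that $\hat u_{t,j}=1$ while $N_{t,j}=0$. Classes are ranked by the index
\[
I_{t,j}=\hat u_{t,j}+c_t\,\widetilde s_{t,j}.
\]
Two versions of this step appear in \cite{yang}.
\begin{itemize}
\item[(F)] \emph{Full feedback.} Every round is recorded and $c_t=0$. This follows the pseudocode, whose updates run in every round, and the statement of \cite[Lemma 1]{yang}, which counts arrivals.
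\item[(C)] \emph{Censored feedback.} Only served rounds are recorded and $c_t=\sqrt{(\log t)/2}$. This follows the proof of that lemma, which uses this bonus and counts served rounds.
\end{itemize}

One concentration bound serves both levels of the algorithm.

\textbf{Lemma 1} (\cite{aps}) Let $(\mathcal G_t)$ be a filtration, and let $z_t\in\mathbb{R}^m$ be $\mathcal G_t$-measurable. Let $\eta_t$ be $\mathcal G_{t+1}$-measurable, with $\EE[e^{s\eta_t}\mid\mathcal G_t]\le e^{s^2/2}$ for all real $s$. For $\lambda>0$, put $S_t=\sum_{i<t}\eta_iz_i$ and $V_t=\lambda I+\sum_{i<t}z_iz_i^\top$. Then with probability at least $1-\delta$,
\[
S_t^\top V_t^{-1}S_t\le\log\frac{\det(V_t/\lambda)}{\delta^2}\qquad\text{for all }t.
\]

\begin{algorithm}[t]
\caption{HATCH \cite{yang}}
\begin{algorithmic}[1]
\STATE $b_1\leftarrow B$
\FOR{$t=1,\dots,T$}
\STATE $\rho_t\leftarrow b_t/(T-t+1)$
\STATE Get $(\hat p_{t,j})_j$ from DRA at level $\rho_t$, with the classes in decreasing order of $I_{t,j}$.
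\STATE Observe $x_t$ and choose $a_t$ by \eqref{eq:arm}.
\STATE Using a fresh coin, set $Z_t=1$ with probability $\hat p_{t,j_t}$.
\STATE $b_{t+1}\leftarrow b_t-Z_t$
\STATE If the round is recorded, update both levels with $r_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Personalized recommendation level}
Fix $\lambda>0$ and $0<\delta\le1/2$. With sums over the rounds $s\in D_{t,j}$ that have $a_s=a$, let
\[
A_{t,j,a}=\lambda I+\sum x_sx_s^\top,\qquad
\theta_{t,j,a}=A_{t,j,a}^{-1}\sum r_sx_s ,
\]
and put $\alpha_{t,j,a}=\sqrt{\log(\det(A_{t,j,a}/\lambda)/\delta^2)}$. For $j=j_t$, the arm $a_t$ maximizes the score
\begin{equation}\label{eq:arm}
x_t^\top\theta_{t,j,a}+(\sqrt\lambda+\alpha_{t,j,a})\|x_t\|_{A_{t,j,a}^{-1}} .
\end{equation}
The radius printed in \cite{yang} has the opposite sign in the exponent of $\det(\lambda I)$, which only rescales $\delta$.

Algorithm 1 skips when $\rho_t=0$ and serves when $\rho_t=1$. Hence $\rho_t\in[0,1]$ throughout, and exactly $B$ rounds are served.

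\section{Regret Analysis of HATCH}
As in \cite{yang}, let
\[
\beta=\sqrt\lambda+\sqrt{2\log(1/\delta)+\log(1+B/\lambda)} .
\]

\textbf{Theorem 1} Fix an instance satisfying Assumption 1, $\lambda>0$, and any $\rho\in(0,1)$, whether or not it equals some $q_j$. As $T\to\infty$:

1) \textbf{(Fixed $\delta$)} Under (F) or (C), there is an event $G$ with $\PP(G)\ge1-J(K+1)\delta$ such that
\[
\EE[\Reg^+\one_G]=O\big(\beta\sqrt{B\log B}+J\log T\big).
\]

2) \textbf{($\delta=1/T$)} Under (F),
\[
R(T,B)=O\big(\beta\sqrt{B\log B}\big).
\]
The same holds with censored feedback if $c_t=h(T)$, where $h$ is the known function in \eqref{eq:h}.

\smallskip
The two bounds of \cite[Theorem 1]{yang} are the bound in part 1 plus nonnegative terms, so both follow on $G$. The original proof is also confined to such an event, since its Lemma 2 holds only with probability $1-\delta$. Example 2 shows that this is unavoidable. As in \cite{yang}, the implied constants depend on the fixed parameters, and the rate in $T$ is $\sqrt T\log T$.

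The proof has three steps. We write $\EE_t$ for expectation given everything that happened before round $t$, and we split the reward as
\begin{gather*}
r_t=u_{j_t}+\xi_t-g_t,\\
\xi_t=f(x_t)-u_{j_t}+\epsilon_t,\qquad g_t=f(x_t)-x_t^\top\theta^*_{j_t,a_t}\in[0,2].
\end{gather*}
The decision $Z_t$ depends on $x_t$ only through $j_t$. So, given the past and $(j_t,Z_t)$, the context still has the law of class $j_t$. Averaging first over $\epsilon_t$ and then over $x_t$, Hoeffding's lemma gives
\begin{equation}\label{eq:xi}
\EE_t[e^{s\xi_t}\mid j_t,Z_t]\le e^{s^2}.
\end{equation}
In particular, $\xi_t$ has conditional mean $0$ and variance at most $2$.

\smallskip
\textsl{Step 1: Partition of the regret.}
Let $k_t$ be the smallest $k$ with $\hat p_{t,k}<1$, or $k_t=J$ if there is none. Write $k=k_t$, and let $p$ be the vector that defines $v(y)$. Then
\begin{align}
v(y)&=yu_k+\sum_j\phi_jp_j(u_j-u_k)\nonumber\\
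&\le yu_k+\sum_{j<k}\phi_j(u_j-u_k)\nonumber\\
&=(y-\rho_t)u_k+\sum_j\phi_j\hat p_{t,j}\max(u_j,u_k).\label{eq:dual}
\end{align}
The last line uses $\hat p_{t,j}=1$ for $j<k$ and $\sum_j\phi_j\hat p_{t,j}=\rho_t$. The sum in \eqref{eq:dual} equals $\EE_tY_t$, where
\begin{align*}
Y_t&=Z_t\big(\max(u_{j_t},u_{k_t})+\xi_t\big)\\
&=Z_tr_t+Z_tg_t+Z_t(u_{k_t}-u_{j_t})^+ .
\end{align*}
Taking $y=\rho$ and summing over $t$, we obtain
\begin{equation}\label{eq:part}
\Reg\le W+\underbrace{\sum_tZ_tg_t}_{R^{(1)}}
+\underbrace{\sum_tZ_t(u_{k_t}-u_{j_t})^+}_{R^{(2)}},
\end{equation}
where $W=\sum_t|\rho_t-\rho|+\big|\sum_t(\EE_tY_t-Y_t)\big|$.

Both parts of $W$ are controlled by second moments. Since $\EE_tZ_t=\rho_t$ and $\rho_{t+1}-\rho_t=(\rho_t-Z_t)/(T-t)$, the ratio $\rho_t$ is a martingale with mean $\rho$. Also $\EE(\rho_t-Z_t)^2\le\EE Z_t=\rho$. With $\tau=T-t+1$, this gives
\begin{equation}\label{eq:var}
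\EE(\rho_t-\rho)^2\le\rho\sum_{m\ge\tau}m^{-2}\le2\rho/\tau .
\end{equation}
The sum $\sum_t(\EE_tY_t-Y_t)$ is a martingale with variance at most $\sum_t\EE Y_t^2\le3B$. Therefore
\[
\EE W\le\sum_{\tau=1}^T\sqrt{2\rho/\tau}+\sqrt{3B}\le5\sqrt B .
\]

\smallskip
\textsl{Step 2: Bound of $R^{(1)}$.}
Define the nondecreasing functions
\begin{align}
\ell(n)&=d\log(1+n/\lambda),\nonumber\\
\gamma(n)&=\sqrt\lambda+\sqrt{2\log(1/\delta)+\ell(n)},\nonumber\\
h(n)&=\sqrt{2\log\tfrac{n+1}{\delta^2}}+\gamma(n)\sqrt{8K\ell(n)}+2\max_j\sqrt{\kappa_j}.\label{eq:h}
\end{align}
Section 6.2 defines $G$ and runs the LinUCB argument in each class. It shows that on $G$,
\begin{gather}
R^{(1)}\le\gamma(T)\sqrt{8JKB\,\ell(T)},\label{eq:R1}\\
|\hat u_{t,j}-u_j|\le h(N_{t,j})\,\widetilde s_{t,j}\quad\text{for all }t,j.\label{eq:est}
\end{gather}

\smallskip
\textsl{Step 3: Bound of $R^{(2)}$.}
Let $n_0\ge0$ be the least integer such that $h(n)\le\frac\Delta4\sqrt{n+1}$ whenever $n_0\le n\le T$. Put
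\[
t_0=\begin{cases}
\sum_jn_0/\phi_j&\text{under (F)},\\
\exp(2h(n_0)^2)&\text{under (C)},\\
0&\text{if }c_t=h(T).
\end{cases}
\]
Section 6.2 counts the nonzero terms of $R^{(2)}$ and shows that
\begin{equation}\label{eq:R2}
\EE[R^{(2)}\one_G]\le2J\max\{n_0,\,4c_T^2/\Delta^2\}+2t_0 .
\end{equation}

\smallskip
The three terms in \eqref{eq:part} are nonnegative, so the steps combine to give
\begin{align}
\EE[\Reg^+\one_G]\le{}&5\sqrt B+\gamma(T)\sqrt{8JKB\,\ell(T)}\nonumber\\
&+2J\max\{n_0,\,4c_T^2/\Delta^2\}+2t_0 .\label{eq:main}
\end{align}
By concavity, $\ell(T)\le(d/\rho)\log(1+B/\lambda)$. Hence $\gamma(T)\le\beta\sqrt{d/\rho}$, and the first line of \eqref{eq:main} is $O(\beta\sqrt{B\log B})$.

\textbf{Fixed $\delta$:} Here $h(n)=O(\log n)$, so $n_0$ and $t_0$ are bounded independently of $T$. Since $4c_T^2\le2\log T$, part 1 follows.

\textbf{$\delta=1/T$:} Here $h(T)=O(\log T)$ and $n_0\le16h(T)^2/\Delta^2$. In both settings of part 2, the second line of \eqref{eq:main} is therefore $O(\log^2T)$. The bound on $\EE W$ is unconditional, and $R^{(1)}+R^{(2)}\le4B$ always. So the complement of $G$ adds at most $4BJ(K+1)/T=O(1)$, and part 2 follows. \hfill$\square$

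\smallskip
\textbf{Remark.} In the non-boundary case, \cite{yang} also claims that the allocation alone costs $O(\log T)$. Theorem 1 does not need this, but the same inequalities give it. Taking $y=\rho_t$ in \eqref{eq:dual} yields
\[
R(T,B)\le\sum_t\EE[v(\rho)-v(\rho_t)]+\EE[R^{(1)}+R^{(2)}].
\]
Suppose $\zeta=\min_j|\rho-q_j|>0$. Then $v$ is affine within $\zeta$ of $\rho$ and has slopes in $[-1,1]$, so
\[
v(\rho)-v(y)\le v'(\rho)(\rho-y)+2(y-\rho)^2/\zeta .
\]
By \eqref{eq:var} and $\EE\rho_t=\rho$, the sum over $t$ is at most $4(1+\log T)/\zeta$. For fixed $\delta$, the bound \eqref{eq:R2} is also $O(\log T)$.

\section{Examples}
The examples below show why the algorithm, the event $G$ and the benchmark are specified as they are. The proof does not use them.

\subsection{A constant bonus with censored feedback}
\textbf{Example 1} Suppose that only served rounds are recorded and that $c_t=c\ge0$ is constant. This includes the plain estimate $c=0$ and the width $c=1+\sqrt{\log(2/\delta)/2}$ in the main text of \cite{yang}.

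Take $d=1$, $\rho=1/4$, no noise, and $K>\max(1,16c^2)$. There are two equally likely classes, with contexts and centers $+1$ and $-1$. In class 1, arm $K$ pays $1$ and the other arms pay $0$. In class 2, every arm pays $1/2$. Thus $Tv(\rho)=B$. Break ties between arms toward the smaller label.

Unplayed arms have equal scores, so the first $K-1$ services of class 1 pay $0$. Its index is then $c/\sqrt K<1/4$, while the index of class 2 is always at least $1/4$. For $t\le T/2$ we have $\rho_t\le1/2=\phi_2$, so class 1 gets no further service in the first half. Hence
\[
\Reg\ge\tfrac12\sum_{t\le T/2}Z_t=\tfrac12\big(B-\tfrac T2\rho_{T/2+1}\big).
\]
The right side has mean $B/4$, and by \eqref{eq:var} it exceeds $B/5$ with probability tending to $1$.

The same argument applies to (C) as long as $8\log T<K$. So the constant $t_0$ for (C) cannot be replaced by a polynomial in $K$.

Recording skipped rounds as reward $0$, with $c=0$, also fails on this instance. With probability bounded away from zero, round 1 brings class 1 and round 2 serves class 2. Then $I_{t,2}>0=I_{t,1}$ for the rest of the first half.

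\subsection{The failure event and the benchmark}
\textbf{Example 2} Fix $\delta$. Take $J=d=1$, $x_t=1$, and two arms with means $1$ and $0$ and standard Gaussian noise. Draw each arm's rewards in advance. With some probability $p>0$ that does not depend on $T$, the first reward of arm 1 makes its score negative. Independently, by Lemma 1, the score of arm 2 stays nonnegative with probability at least $1-\delta$. When both happen, arm 1 is served at most once. Since $R(T,B)$ is the expected number of services of arm 2,
\[
R(T,B)\ge p(1-\delta)(B-1)
\]
under both (F) and (C).

\textbf{Example 3} Take $J=K=d=1$, $\theta^*=1$, $\rho=1/2$, and $x_t$ uniform on $\{0,1\}$. HATCH earns $B/2$ in expectation. A policy that serves only the contexts $x_t=1$ earns $B-O(\sqrt B)$. So HATCH has linear regret against an oracle that selects users within a class.

\section{Appendix}
\subsection{Proof of Lemma 1}
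For each $w\in\mathbb{R}^m$, the process
\[
\exp\Big(w^\top S_t-\tfrac12\sum_{i<t}(w^\top z_i)^2\Big)
\]
is a nonnegative supermartingale that starts at $1$. So is its average over $w\sim N(0,\lambda^{-1}I)$. Completing the square shows that this average is
\[
\det(V_t/\lambda)^{-1/2}\exp\big(\tfrac12S_t^\top V_t^{-1}S_t\big).
\]
By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. Taking logarithms gives the claim. \hfill$\square$

\subsection{Proof of Theorem 1}
It remains to prove \eqref{eq:R1}, \eqref{eq:est} and \eqref{eq:R2}.

\textbf{Proof of step 2:}
We apply Lemma 1 a total of $J(K+1)$ times, and let $G$ be the event that all the conclusions hold.

For each pair $(j,a)$, let $\mathcal G_t$ be generated by the past and $(x_t,a_t,Z_t)$. Take $\eta_t=\epsilon_t$. Take $z_t=x_t$ if round $t$ is recorded with class $j$ and arm $a$, and $z_t=0$ otherwise. Dropping subscripts, we have $\theta-\theta^*=A^{-1}(S-\lambda\theta^*)$, with $\|S\|_{A^{-1}}\le\alpha$ on $G$ and $\|\lambda\theta^*\|_{A^{-1}}\le\sqrt\lambda$. So on $G$, for all $x$,
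\begin{equation}\label{eq:conf}
|x^\top(\theta-\theta^*)|\le(\sqrt\lambda+\alpha)\|x\|_{A^{-1}} .
\end{equation}

For each class $j$, let $\mathcal G_t$ be generated by the past and $(j_t,Z_t)$. Take $\eta_t=\xi_t/\sqrt2$, which is allowed by \eqref{eq:xi}. Let $z_t\in\{0,1\}$ indicate a recorded round of class $j$, and use regularizer $1$. On $G$, with $n=N_{t,j}$,
\begin{equation}\label{eq:noise}
\Big|\sum_{s\in D_{t,j}}\xi_s\Big|\le\sqrt{2(n+1)\log\tfrac{n+1}{\delta^2}} .
\end{equation}

Now work on $G$ and consider the first $n$ recorded rounds of class $j$. During these rounds, each matrix $A$ of the class has eigenvalues at most $\lambda+n$. Thus $\log\det(A/\lambda)\le\ell(n)$ and $\sqrt\lambda+\alpha\le\gamma(n)$. For such a round $s$, put $w_s=\|x_s\|_{A_{s,j,a_s}^{-1}}$. By \eqref{eq:conf}, the largest score is at least $f(x_s)$ and at most $x_s^\top\theta^*_{j,a_s}+2\gamma(n)w_s$. So $g_s\le2\gamma(n)w_s$. Since also $g_s\le2$ and $\gamma(n)\ge1$,
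\[
g_s^2\le4\gamma(n)^2\min(1,w_s^2)\le8\gamma(n)^2\log(1+w_s^2).
\]
Recording round $s$ multiplies $\det A_{s,j,a_s}$ by $1+w_s^2$. The logarithms therefore telescope for each of the $K$ arms, and
\begin{equation}\label{eq:sq}
\sum_sg_s^2\le8K\gamma(n)^2\ell(n).
\end{equation}
There are $B$ served rounds, and all are recorded. Summing \eqref{eq:sq} over the classes and applying Cauchy--Schwarz gives \eqref{eq:R1}.

For \eqref{eq:est}, let $n=N_{t,j}\ge1$. Then
\[
(n+\kappa_j)(\hat u_{t,j}-u_j)=\sum_{s\in D_{t,j}}\xi_s-\sum_{s\in D_{t,j}}g_s-\kappa_ju_j .
\]
Bound the first sum by \eqref{eq:noise}, and the second by \eqref{eq:sq} and Cauchy--Schwarz. In absolute value, each of the three terms is at most $\sqrt{n+\kappa_j}$ times the matching term of $h(n)$. If $n=0$, then $|\hat u_{t,j}-u_j|\le2\le h(0)/\sqrt{\kappa_j}$. \hfill$\square$

\smallskip
\textbf{Proof of step 3:}
Work on $G$. By \eqref{eq:est}, a class with $N_{t,j}\ge n_0$ has $|\hat u_{t,j}-u_j|\le\Delta/4$.

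Call round $t$ \emph{settled} if $I_{t,k}\ge u_k-\Delta/4$ for every class $k$. By \eqref{eq:est}, class $k$ can violate this only if both $N_{t,k}<n_0$ and $c_t<h(N_{t,k})$. Under (F), the first condition ends at the $n_0$-th arrival of class $k$, whose expected time is $n_0/\phi_k$. Under (C), the two conditions force $c_t<h(n_0)$, that is, $t<\exp(2h(n_0)^2)$. If $c_t=h(T)$, the second condition never holds. In each case, the expected number of unsettled rounds on $G$ is at most $t_0$.

A round contributes to $R^{(2)}$ only if it serves a class $j>k_t$, and then it contributes at most $2$. In such a round $\hat p_{t,j}>0$ and $\hat p_{t,k_t}<1$, so the DRA rule implies $I_{t,j}\ge I_{t,k_t}$. If the round is settled and $N_{t,j}\ge n_0$, then
\[
u_j+\frac\Delta4+\frac{c_T}{\sqrt{N_{t,j}+1}}\ \ge\ I_{t,j}\ \ge\ I_{t,k_t}\ \ge\ u_j+\frac{3\Delta}4 .
\]
Hence every settled round that contributes has
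\[
N_{t,j}+1\le\max\{n_0,\,4c_T^2/\Delta^2\}.
\]
The round is served, so it raises $N_{t,j}$ by one. Each class therefore has at most $\max\{n_0,4c_T^2/\Delta^2\}$ such rounds, which proves \eqref{eq:R2}. \hfill$\square$

\section{Conclusions}
We gave a short proof of the regret bound for HATCH, covering both versions of the algorithm and every budget ratio. Pricing the budget at the best class that is not fully served charges each ranking error to a round that yields a sample. This removes the ranking events, the tail bounds on the budget, the sampling-rate estimates and the boundary case. The examples also have a practical consequence. With censored feedback, the class bonus must cover the regret of the lower level, or a good class can be starved for a time exponential in the number of arms.

\end{document}
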